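\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\G}{{\cal G}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Topological spectral correlations on wrinkled surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the diffusion approximation, the two-level correlation function of a
disordered conductor on a smooth closed surface of Euler characteristic
$\chi$ has the tail $R(s)\simeq-\chi/(6\pi^2\beta s^2)$. We find, within this
approximation, how rough the surface may be. For a closed connected surface in
$\mathbb R^3$ whose normal has H\"older exponent $0<\alpha<1$, the correction
is $O(s^{-1-2\alpha})$, so that the tail is topological for $\alpha>1/2$. At
$\alpha=1/2$ the tail can be $-\chi_*/(6\pi^2\beta s^2)$ with any real
$\chi_*\ge\chi$, but with no $\chi_*<\chi$. For $\alpha<1/2$ it can be of order
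$s^{-1-2\alpha}$. For metrics with a continuous conformal factor we obtain a
necessary and sufficient condition for the topological tail.
\end{abstract}
\maketitle

A property of a sample which depends only on its topology is expected to
survive any change of its shape. Such a property of the energy levels in
disordered conductors was found by Kravtsov and Yudson \cite{KY}. In two
dimensions the leading Altshuler--Shklovskii tail \cite{AS} of the two-level
correlation function cancels \cite{KL}, and what remains on a smooth closed
surface is
\begin{equation}\label{KY}
R(s)\simeq-\frac{\chi}{6\pi^2\beta s^2}.
\end{equation}
Here $s$ is the energy difference, $\beta=1,2,4$ labels the symmetry class, and
$\chi$ is the Euler characteristic. Eq.~(\ref{KY}) reflects the constant term
in the return probability $p(t)=A/4\pi t+\chi/6+o(1)$ of diffusion on a surface
of area $A$ \cite{MS}.

However, $\chi$ enters both formulas as the integral of the Gauss curvature. The
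curvature requires two derivatives of the surface, while the topology requires
none. It is thus natural to ask what happens if the film is {\it wrinkled} on
all scales. How rough may it be before Eq.~(\ref{KY}) fails, and which topology
do the levels report after that?

Several related facts are known. Conical points shift the constant term of
$p(t)$ upwards \cite{Ch}, but at such points there is no tangent plane. The
closest result on distributed roughness is due to Park, Pfeffer and Sheffield
\cite{PPS}. For Lipschitz conformal factors they found the expansion of the
integrated quantity $\int_\delta p(t)\,dt/t$, including its finite part, which we
do not discuss. For smooth metrics the part of $p(t)$ quadratic in the curvature
is known at all wavelengths \cite{BV}. For Schr\"odinger operators, Smith and
Zworski \cite{SZ} used the sign of the quadratic term to deduce the regularity of
a potential from its heat expansion, and we borrow this idea. Finally, the gain
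from the exponent $\alpha$ to $2\alpha$, and the special role of $\alpha=1/2$,
are familiar in the theory of $C^{1,\alpha}$ isometric immersions
\cite{CDS,CHI}.

In the present Letter we answer both questions. We show that the departure from
Eq.~(\ref{KY}) is governed by the {\it mean square} of the curvature collected
in a diffusion length. This quantity can stay finite at small scales on a
surface with a continuous normal, and it then hides handles.

Let $S$ be a closed connected surface with the metric $\G=e^u\G_0$, where $\G_0$
is smooth and $u$ is {\it continuous}. Every $C^{1,\alpha}$ surface in
$\mathbb R^3$ with $0<\alpha<1$ is of this kind, with $u\in C^\alpha$, because a
$C^\alpha$ metric has isothermal coordinates of class $C^{1,\alpha}$
\cite{Chern}. The diffusion eigenvalues $\varepsilon_n$ are those of
$-e^{-u}\Delta_0$, and $p(t)=\sum_ne^{-t\varepsilon_n}$. As in Ref.~\cite{KY}, we
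start from the formula \cite{AS}
\begin{equation}\label{AS}
R(s)=\frac1{\pi^2\beta}\,\Re\sum_n\frac1{(\varepsilon_n-\ii s)^2},
\end{equation}
which we take as the definition of $R(s)$. A common rescaling of $s$ and
$\varepsilon_n$ does not change $s^2R(s)$, so the units are immaterial. We define
the remainder $E(z)$ and the apparent Euler characteristic by
\begin{equation}\label{E}
F(z)=\sum_n\frac{z^2}{(\varepsilon_n+z)^2}=\frac{Az}{4\pi}+\frac\chi6+E(z),
\qquad
\chi_{\rm eff}(s)=-6\pi^2\beta s^2R(s)=\chi+6\,\Re E(\ii s).
\end{equation}
To measure the roughness, fix a finite isothermal atlas and a smooth partition of
unity $\theta_i$. Regard $u_i=\theta_iu$ as functions on the plane, and put
\begin{equation}\label{b}
b_j=4^j\sum_i\int_{2^j\le|q|<2^{j+1}}|\hat u_i(q)|^2\,dq,\qquad j\ge0.
\end{equation}
This is essentially the Dirichlet energy of $u$ in the $j$-th octave. Our results
are as follows.

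(A) {\it For continuous $u$, the function $\chi_{\rm eff}(s)$ is bounded as
$s\to\infty$ if and only if $b_j$ is bounded. The three statements}
\[
\chi_{\rm eff}(s)\to\chi\quad(s\to\infty),\qquad
p(t)-\frac A{4\pi t}\to\frac\chi6\quad(t\to0),\qquad
b_j\to0\quad(j\to\infty)
\]
{\it are equivalent. If $\chi_{\rm eff}(s)$ has a finite limit, this limit is at
least $\chi$.}

(B) {\it For a closed connected $C^{1,\alpha}$ surface in $\mathbb R^3$,
$0<\alpha<1$,}
\begin{equation}\label{B}
R(s)=-\frac{\chi}{6\pi^2\beta s^2}+O(s^{-1-2\alpha}).
\end{equation}

(C) {\it Let $S_0\subset\mathbb R^3$ be smooth, closed and connected. For every
$\chi_*\ge\chi(S_0)$ there are $C^{1,1/2}$ surfaces, arbitrarily $C^1$-close to
$S_0$, with $\chi_{\rm eff}(s)\to\chi_*$. For every $0<\alpha<1/2$ there are
$C^{1,\alpha}$ surfaces, arbitrarily $C^1$-close to $S_0$, with
$s^{1+2\alpha}R(s)$ tending to a negative constant.}

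In particular, a wrinkled torus can have the tail of a sphere, while a sphere
never has the tail of a torus. The condition $b_j\to0$ is strictly weaker than
$u\in H^1$, which means $\sum b_j<\infty$. It covers all Lipschitz conformal
factors.

All three results follow from one formula for $E(z)$. In a chart where
$\G=\rho|dx|^2$, the curvature is the distribution $-\frac12\Delta\log\rho$. We
collect it with the weight $e^{-m|y|}$. Put
\begin{equation}\label{N}
N_m(y)=-\frac{\Delta e^{-m|y|}}{2\pi}
=\frac m{2\pi}\Big(\frac1{|y|}-m\Big)e^{-m|y|},
\qquad \hat N_m(q)=\frac{mq^2}{(m^2+q^2)^{3/2}} .
\end{equation}
With the differences $d_yw(x)=w(x+y)-w(x)$ and $\delta_yw=d_yw+d_{-y}w$, and a
small fixed $r_0$, define
\begin{equation}\label{Q}
\kappa_\mu(x)=\pi\int_{|y|<r_0}N_{\mu\sqrt{\rho(x)}}(y)\,d_y\log\rho(x)\,dy,
\qquad
Q(z)=\frac z{4\pi^3}\int_0^1dv\int_S\kappa_\mu^2\,dA,
\qquad \mu=\sqrt{\frac z{v(1-v)}} .
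\end{equation}
Each $x$ is assigned to one of the charts; this choice is discussed below. The
errors are measured by
\begin{equation}\label{Om}
k(\ell)=\ell^2+\inf_f\big(\|u-f\|_2+\ell^2\|f\|_{H^2}\big),\qquad
\Omega(\ell)=\frac{k(\ell)^2}{\ell^2},\qquad
\Omega(2^{-j})\asymp4^{-j}+\sum_{i\ge0}4^{-|i-j|}b_i .
\end{equation}
The last relation is Plancherel's theorem in the charts. Note that $k\to0$ as
$\ell\to0$, and that adding a smooth function to $u$ changes $k$ by a bounded
factor. We will prove that for $\ell=|z|^{-1/2}\to0$, uniformly in
$|\arg z|\le2\pi/3$,
\begin{equation}\label{main}
E(z)=O(\Omega),\qquad E(z)=Q(z)+o(1+\Omega).
\end{equation}

Eq.~(\ref{main}) explains the threshold. If the normal turns by $\ell^\alpha$
over a distance $\ell$, then the curvature $\kappa$ in a disc of this size is of
order $\ell^{2\alpha}$, and $Q\sim\ell^{4\alpha-2}$. At $\alpha=1/2$ the
curvature fluctuates like white noise. For real $z$ its contribution is a square,
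so it has only one sign.

We begin the derivation of Eq.~(\ref{main}) with two estimates for
{\it differences}. Let $w=f_1u+f_2$, with $f_1,f_2$ smooth and compactly
supported in a chart. For $|y|\le\lambda\ell$, $\lambda\ge1$, one has
\begin{equation}\label{diff}
\|\delta_yw\|_2\le C\lambda^2k,\qquad \|d_yw\|_4^2\le\lambda^2\sigma,
\qquad\text{where}\quad \sigma(\ell)=O(k)\ \ \text{and}\ \ \sigma(\ell)=o(k+\ell).
\end{equation}
The first bound follows from the definition of $k$. For the second, write
$d=d_yw$. Then $\int d^4=\int w\,d_{-y}(d^3)$ and $d_{-y}d=-\delta_yw$, so that
the Cauchy--Schwarz inequality gives $\|d_yw\|_4^2\le3\|w\|_\infty\|\delta_yw\|_2$.
Apply this to $w-f$, where $f$ is smooth and $\|w-f\|_\infty\le\epsilon$. We get
$\|d_yw\|_4^2\le\lambda^2(C\epsilon k+C_\epsilon\ell^2)$, and $\sigma$ is
obtained by taking the infimum over $\epsilon\le1$. By Taylor's formula, $e^w-1$
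also obeys Eq.~(\ref{diff}). Observe that
\begin{equation}\label{small}
\ell^{-2}k\sigma=O(\Omega)\qquad\text{and}\qquad \ell^{-2}k\sigma=o(1+\Omega).
\end{equation}

We also need some properties of $\kappa_\mu$. For $|\arg\mu|\le\pi/3$ and $m/\mu$
in a compact subset of $(0,\infty)$, the functions $N_m$, $m\partial_mN_m$ and
$|y|\nabla N_m$ are bounded by $N^*=C|\mu||y|^{-1}e^{-c|\mu||y|}$. Moreover,
$\int N^*|y|^\gamma dy=O(|\mu|^{-\gamma})$ for $\gamma\ge0$. Since $N_m$ is even,
$d_y$ may be replaced by $\delta_y/2$ in Eq.~(\ref{Q}). Hence
$\|\kappa_\mu\|_2\le Ck$ for $|\mu|\ge1/\ell$, and $Q=O(\Omega)$. For the same
reason a smooth term in $\log\rho$ contributes $O(|\mu|^{-2})$ to $\kappa_\mu$.

A change of $r_0$ has an exponentially small effect on $\kappa_\mu$. A change of
chart is, up to a similarity, a map $y\to y+O(|y|^2)$. It adds a smooth function
to $\log\rho$, and it changes the kernel by $O(|y|N^*)$. This change multiplies
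$d_y\log\rho$, which tends to zero with $y$. Therefore $\kappa_\mu$ is
independent of all choices up to $o(1/|\mu|)$, uniformly in $x$, and $Q$ is
independent of them up to $o(1+\Omega)$.

Now we prove Eq.~(\ref{main}) on the {\it unit torus} with the metric
$(1+h)|dx|^2$. We assume that $h$ is continuous, that it obeys Eq.~(\ref{diff}),
and that $|h|\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Fix
$\ell$ and let $z$ vary in the region $1/2\le\ell^2|z|\le2$,
$|\arg z|\le3\pi/4$. Put $P=z(z-\Delta)^{-1}$, so that $\|P\|\le\sqrt2$. For the
problem truncated to finitely many Fourier modes,
$F=-z^2\partial_z^2\log\det[(z-\Delta)(1+Ph)]$. We expand in $h$, differentiate,
and remove the truncation. This is legitimate since $P$ is Hilbert--Schmidt,
$\partial_zP$ is Hilbert--Schmidt, $\partial_z^2P$ is of trace class, and the
truncated eigenvalues decrease to the true ones. By Poisson summation the terms of
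order zero and one give $(z/4\pi)\int(1+h)$, up to an exponentially small error.
With the same accuracy,
\begin{equation}\label{Phi}
E=-z^2\partial_z^2\Phi,\qquad
\Phi=\sum_{n\ge2}\frac{(-1)^{n+1}}n\,T_n,\qquad T_n=\Tr(Ph)^n .
\end{equation}

On the plane, $P$ is the convolution with $P(y)=(z/2\pi)K_0(\sqrt z|y|)$, where
$K_0$ is the Macdonald function. The function $P(y)e^{|y|/5\ell}$ has $L^1$ norm
$O(1)$ and $L^2$ norm $O(1/\ell)$. We unfold $T_n$ to the plane. By Young's
inequality, the chains which wind around the torus contribute
$O((C\epsilon_0)^ne^{-c/\ell})$. The remaining part is
\begin{equation}\label{Tn}
\int dx\int d\nu_n\prod_{i=1}^nh(x+y_i),\qquad
d\nu_n=P(y_2)P(y_3-y_2)\cdots P(-y_n)\,dy_2\cdots dy_n,\qquad y_1=0 .
\end{equation}
The measure $\nu_n$ is even, and its total mass is $z/[4\pi(n-1)]$. With
$\lambda=1+\max|y_i|/\ell$ it satisfies $\int\lambda^4|d\nu_n|\le C^n\ell^{-2}$.
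Here and below, constants raised to the power $n$ are absolute.

The main step is to replace the product in Eq.~(\ref{Tn}) by two-point terms.
Consider the polynomial
\begin{equation}\label{Pi}
\Pi_n(a_1,\dots,a_n)=\prod_ia_i-\frac1{2(n-1)}\sum_{i\ne j}a_i^{n-1}a_j
+\frac{n-2}{2n}\sum_ia_i^n .
\end{equation}
Put $a_i=a+t_i$ with $\sum t_i=0$, and let $T=a^{n-2}\sum t_i^2$. Up to
$O(|t|^3)$, the product and the two sums are equal to
\[
a^n-\tfrac12T,\qquad n(n-1)\big[a^n+\tfrac{n-3}2T\big],\qquad
n\big[a^n+\tfrac{n-1}2T\big].
\]
Hence $\Pi_n$ vanishes on the diagonal, together with its first and second
derivatives.

Expand $\Pi_n(h(x+y_1),\dots,h(x+y_n))$ around $h(x)$. The result is a cubic form
in the differences $d_{y_i}h$ plus a quartic remainder, with coefficients bounded
by $C^n\epsilon_0^{n-4}$. Add the same expression with all $y_i$ reversed. Since
$d_{-y}h=\delta_yh-d_yh$, every surviving cubic term contains a second
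difference. By Eq.~(\ref{diff}) and H\"older's inequality, the integral over $x$
is $O(C^n\epsilon_0^{n-4}\lambda^4k\sigma)$. We now fix $\epsilon_0$ so that all
the series in $n$ converge. The total contribution of the polynomials $\Pi_n$ to
$\Phi$ is then $O(\ell^{-2}k\sigma)$.

The last sum in Eq.~(\ref{Pi}) contributes a term linear in $z$. The middle sum
contributes to $T_n$ the term
\[
\frac n{2(n-1)}\int h^{n-1}\,(B_n*h)\,dx,\qquad
B_n(y)=\sum_{r=1}^{n-1}P^{*r}(y)\,P^{*(n-r)}(y).
\]
Let $P_a(y)$ be the kernel of $z[(1+a)z-\Delta]^{-1}=\sum_{r\ge1}(-a)^{r-1}P^r$.
Its pointwise square is $P_a^2=\sum_{n\ge2}(-a)^{n-2}B_n$. The series can
therefore be summed:
\begin{equation}\label{resum}
\Phi={\rm const}\cdot z-\frac12\int dx\int_0^{h(x)}(P_a^2*h)(x)\,da
+O(\ell^{-2}k\sigma).
\end{equation}
The remainder is holomorphic in $z$. By Cauchy's estimate it keeps its order after
$z^2\partial_z^2$ is applied at $|z|=\ell^{-2}$, $|\arg z|\le2\pi/3$. Feynman's
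parametrization and Eq.~(\ref{N}) give
\[
\widehat{P_a^2}(q)=\frac{z^2}{4\pi}\int_0^1\frac{dv}{(1+a)z+v(1-v)q^2},
\qquad
\frac{z^2}2\,\partial_z^2\widehat{P_a^2}=\frac z{4\pi(1+a)}\int_0^1(\hat N^a)^2\,dv,
\]
where $N^a=N_{\mu\sqrt{1+a}}$. Put $g_a=(1+a)^{-1}N^a*h$. Then
$E=(z/4\pi)\int_0^1I\,dv+O(\ell^{-2}k\sigma)$, with
\begin{equation}\label{I}
I=\int dx\int_0^{h(x)}(N^a*g_a)(x)\,da
=\int dx\int dy\int_{h(x)}^{h(x+y)}N^a(y)\,g_a(x)\,da .
\end{equation}
In the second form we have shifted $x$ by $y$, and have used $\int N^a=0$ to
change the lower limit.

We freeze $a=h(x)$ in the last integrand. Both $g_a$ and $\partial_ag_a$ are
bounded by $C\int N^*|\delta_yh|\,dy$, whose $L^2$ norm is $O(k)$. The error of
freezing is thus at most $Ck\int N^*\|d_yh\|_4^2\,dy=O(k\sigma)$. What remains is
$\int(1+h)^{-1}[(N^{h(x)}*h)(x)]^2dx$. Since
$d_yh=(1+h)\,d_y\log(1+h)+O(|d_yh|^2)$, we find
$I=\pi^{-2}\int\kappa_\mu^2\,dA+O(k\sigma)$, uniformly in $v$. In view of
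Eq.~(\ref{small}), this proves Eq.~(\ref{main}) for the torus.

To pass to a {\it general surface}, we switch the roughness on in one chart at a
time. Absorbing a smooth approximation of $u$ into $\G_0$, we may assume that
$|u|\le\epsilon_0/4$. Cover $S$ by finitely many isothermal discs of radius less
than $1/2$, in which $\G_0=e^{w_i}|dx|^2$ with $|w_i|\le\epsilon_0/4$. Let
$\vartheta_i$ be a subordinate smooth partition of unity, and put
$\G_i=\exp[(\vartheta_1+\dots+\vartheta_i)u]\,\G_0$. The metrics $\G_i$ and
$\G_{i-1}$ differ only on the support of $\vartheta_i$. In the $i$-th disc,
multiply the logarithms of their conformal factors by a cutoff which equals one
near this support. This produces two metrics $\G_i^+$ and $\G_i^-$ on the torus,
of the type just considered. We claim that
\begin{equation}\label{exc}
F[\G_i]-F[\G_{i-1}]=F[\G_i^+]-F[\G_i^-]+O(e^{-c/\ell}).
\end{equation}

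The proof is the usual wave equation argument \cite{CGT}. One has
\[
\frac{z^2}{(\varepsilon+z)^2}=\frac{\sqrt z}4\int_{-\infty}^\infty
(1+\sqrt z|t|)\,e^{-\sqrt z|t|}\cos(t\sqrt\varepsilon)\,dt .
\]
A smooth cutoff at a small fixed $|t|=t_0$ changes this by
$O(e^{-c/\ell}(1+\varepsilon)^{-2})$. This is summable over the spectrum, since
$\varepsilon_n\asymp n$. The wave equation $e^u\partial_t^2\psi=\Delta_0\psi$ has
a finite speed of propagation by the energy estimate, which needs only a bound on
$|u|$. Hence the trace of the cut-off operator over a set depends only on the
metric within a distance $t_0$ of that set. Split each of the four traces into a
small neighborhood of the support of $\vartheta_i$ and its complement. The pieces
cancel in pairs, which gives Eq.~(\ref{exc}).

The same relation holds exactly for the area. It holds for $Q$ up to
$o(1+\Omega)$, because $Q$ is the integral of a local density. For the smooth
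metric $\G_0$ we have $Q=O(\ell^2)$, and also $E=O(\ell^2)$ by the classical
resolvent expansion \cite{MS}. Summation over $i$ completes the proof of
Eq.~(\ref{main}).

We turn to the {\it criterion} (A). If $b_j$ is bounded or tends to zero, then so
does $\Omega$, and therefore so does $E(z)$ in the whole sector. This gives the
sufficiency for $\chi_{\rm eff}$. For the return probability we use
\begin{equation}\label{Lap}
E(z)=z^2\int_0^\infty t\Big[p(t)-\frac A{4\pi t}-\frac\chi6\Big]e^{-zt}\,dt .
\end{equation}
Invert this transform along the rays $\arg z=\pm2\pi/3$, joined by the arc
$|z|=1/t$. The bracket is then bounded by a constant times the supremum of $|E|$
on the contour, and it tends to zero if $b_j\to0$.

For the converse we first move to real $z$. The function $\Re E$ is harmonic in
the right half-plane and continuous up to its boundary. It is $o(|z|)$ by
Eq.~(\ref{main}), because $k\to0$. If $\chi_{\rm eff}$ is bounded, the
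Phragm\'en--Lindel\"of principle shows that $\Re E$ is the Poisson integral of its
boundary values. Then $E(z)$ is bounded for $z>0$, and $\chi_{\rm eff}\to\chi_*$
implies $E(z)\to(\chi_*-\chi)/6$. Likewise, $p(t)-A/4\pi t\to\chi/6$ implies
$E(z)\to0$ for $z>0$, by Eq.~(\ref{Lap}). It is thus enough to prove that
\begin{equation}\label{nec}
E\ \text{bounded on}\ z>0\quad\Longrightarrow\quad b_j\ \text{bounded, and}\quad
b_j\le CE(4^j)+o(1).
\end{equation}
The inequality $\chi_*\ge\chi$ follows from Eq.~(\ref{nec}) as well, since
$b_j\ge0$.

A rough bound on $b_j$ comes from the convexity argument of Symanzik \cite{Sym}.
Let $p_t(x,y)$ be the heat kernel of $\G_0$, let $H=-\Delta_0+ze^u$ with $z>0$,
and put
\[
{\cal D}(z)=\int_0^\infty\frac{dt}t\,W(t,z),\qquad
W=\int p_t(x,x)\,e^{-tze^{u(x)}}dA_0-\Tr e^{-tH}.
\]
By the Feynman--Kac formula, $W$ is the integral of
$\langle e^{-tze^u}\rangle-e^{-tz\langle e^u\rangle}$ over closed Brownian paths
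of duration $t$, where $\langle\cdot\rangle$ is the time average along the path.
By Taylor's formula, $W$ lies between two expressions of the form
$\frac12(tz)^2e^{-ctz}V(t)$, with $c=\max e^u$ and $c=\min e^u$. Here $V$ is the
integrated variance of $e^u$ along the path:
\[
V(t)=\frac12\int_0^1dv\iint p_{vt}(x,y)\,p_{(1-v)t}(x,y)
\big(e^{u(x)}-e^{u(y)}\big)^2dA_0\,dA_0 .
\]
This function is bounded for $t\ge1$, and it is $o(1/t)$ as $t\to0$ because $u$ is
continuous. Hence ${\cal D}(z)=o(z)$.

By Duhamel's formula,
$\int_0^\infty t^{-1}\partial_z^2\Tr e^{-tH}dt=\Tr(e^uH^{-1})^2=F/z^2$. We also
have $p_t(x,x)=1/4\pi t+{\cal K}(x)/12\pi+O(t)$, where ${\cal K}$ is the curvature
of $\G_0$. Together with the Gauss--Bonnet theorem, these give
$z^2{\cal D}''=-E+O(1/z)$. If $E$ is bounded, then ${\cal D}'$ has a limit at
infinity, and this limit is zero since ${\cal D}=o(z)$. Therefore
${\cal D}=O(\log z)$. On the other hand, keeping only $\ell^2\le t\le2\ell^2$ and
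$1/3\le v\le2/3$, we get
\[
{\cal D}(\ell^{-2})\ge c\,\ell^{-4}\iint_{{\rm dist}(x,y)<\ell}
\big(u(x)-u(y)\big)^2dA_0\,dA_0 .
\]
By Plancherel's theorem $b_j\le C[1+{\cal D}(4^j)]$, so that $b_j=O(j)$.

To improve this bound we use the positivity of $Q$. For real $m\to\infty$, with
$\kappa_\mu$ computed in the $i$-th chart and $\mu=m/\sqrt{\rho(x)}$, we have
\begin{equation}\label{loc}
\pi N_m*u_i=\theta_i\,\kappa_\mu+o(1/m)\qquad\text{in }L^2 .
\end{equation}
This follows from
$d_y(\theta_iu)=\theta_i\,d_yu+u\,d_y\theta_i+d_y\theta_i\,d_yu$. If
$u\in C^\alpha$, the error is $O(m^{-1-\alpha})$.

Take $z=4^j$ and a constant $M\ge4\max\sqrt\rho$. At each $x$, keep in
Eq.~(\ref{Q}) only those $v<1/2$ for which $M2^j\le m\le2M2^j$. On this interval
$|dv|\asymp dm/m$, and $\hat N_m\ge c>0$ on the $j$-th octave. Eq.~(\ref{loc})
then gives $b_j\le CQ(4^j)+o(1)$. By Eq.~(\ref{main}),
\begin{equation}\label{abs}
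b_j\le CE(4^j)+o(1)\Big[1+\sum_i4^{-|i-j|}b_i\Big].
\end{equation}
The numbers $b_j^*=\sup_i2^{-|i-j|}b_i$ are finite by the rough bound, and the sum
in Eq.~(\ref{abs}) is at most $3b_j^*$. Hence $b_j\le C'+b_j^*/2$ for all $j$.
Since $b_i^*\le2^{|i-j|}b_j^*$, it follows that $b_j^*\le C'+b_j^*/2$. So $b_j$ is
bounded, and Eq.~(\ref{abs}) reduces to Eq.~(\ref{nec}). This proves (A).

Consider now a surface {\it embedded} in $\mathbb R^3$. In an isothermal chart it
is given by a map $X\in C^{1,\alpha}$ with
$\partial_aX\cdot\partial_bX=\rho\,\delta_{ab}$. We use the weak form of the
Hessian determinant \cite{Iw}:
\[
[Y,\psi]=\int\big(|\partial_1Y|^2\,\partial_2^2\psi+|\partial_2Y|^2\,\partial_1^2\psi
-2\,\partial_1Y\!\cdot\partial_2Y\;\partial_1\partial_2\psi\big)\,dy .
\]
For smooth $Y$ it is equal to $-2\int\psi\sum_c\det D^2Y^c$, the sum being over
the components. Hence it does not change when an affine map is added to $Y$, and
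$[Y\circ B,\psi\circ B]=|\det B|\,[Y,\psi]$ for an invertible linear map $B$. By
approximation, both properties hold for $Y\in C^1$ and compactly supported
$\psi\in W^{2,1}$.

For the embedding itself, $[X,\psi]=\int\rho\,\Delta\psi$. We may replace $X$ by
$Y_x(y)=X(x+y)-X(x)-DX(x)y$, which satisfies $|DY_x|\le C|y|^\alpha$. Take
$\psi=e^{-m|y|}$ with $m=\mu\sqrt{\rho(x)}>0$. It is cut off at $|y|\sim r_0$,
which causes only exponentially small errors that we omit. Since
$d_y\log\rho=d_y\rho/\rho+O(|d_y\rho|^2)$, we obtain
\begin{equation}\label{gauss}
\kappa_\mu(x)=-\frac{[Y_x,e^{-m|y|}]}{2\rho(x)}
+O\Big(\int N^*|d_y\rho|^2dy\Big).
\end{equation}
Both terms are $O(\mu^{-2\alpha})$. By Eq.~(\ref{loc}),
$\|N_m*u_i\|_2=O(m^{-2\alpha})$, and so $b_j=O(4^{(1-2\alpha)j})$. As
$|1-2\alpha|<1$, Eq.~(\ref{Om}) gives $\Omega=O(\ell^{4\alpha-2})$. Thus
$E(z)=O(|z|^{1-2\alpha})$ in the whole sector, which proves (B).

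It remains to construct the {\it wrinkles} of (C). Let $r_n=\pm1$ be the
Rudin--Shapiro sequence. We need two of its properties \cite{RS}:
\[
\sup_t\Big|\sum_{n\le L}r_ne^{\ii nt}\Big|\le C\sqrt L,\qquad\qquad
\sum_{n\le L}r_nr_{n+d}=o(L)\quad\text{for each }d\ge1 .
\]
For $0<\alpha\le1/2$ put
$\phi(t)=2\sum_{n\ge n_0}r_nn^{-3/2-\alpha}\cos nt$. By the first property and
partial summation, the $j$-th octave of $\phi'$ is uniformly $O(2^{-j\alpha})$.
Hence $\phi\in C^{1,\alpha}$ and $\|\phi\|_{C^1}=O(n_0^{-\alpha})$.

By a $C^1$-small smooth deformation we make $S_0$ flat on a small disc with
Cartesian coordinates $\xi$. We replace this disc by the graph of
\begin{equation}\label{f}
f(\xi)=\tau\,\eta(\xi)\,[\phi(\xi_1)+\phi(\xi_2)],
\end{equation}
where $\eta\not\equiv0$ is smooth and compactly supported in the disc. The metric
of the graph is $G=1+\nabla f\otimes\nabla f$, and its area element is $J\,d\xi$
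with $J=\sqrt{1+|\nabla f|^2}$.

First we show that only the normal component of $Y_x$ matters in
Eq.~(\ref{gauss}). Let $\ell_n\to0$ and $x_n\to x$. By the Arzel\`a--Ascoli
theorem, a subsequence of $\ell_n^{-1-\alpha}Y_{x_n}(\ell_ny)$ converges locally
in $C^1$ to a map $Y$ with $|DY|\le C|y|^\alpha$. Put $Z=DX(x)^TY$. The
conformality of $X$ shows that $DZ+DZ^T$ is the unit matrix times
$\lim\ell_n^{-\alpha}d_{\ell_ny}\rho(x_n)$. So $Z$ satisfies the Cauchy--Riemann
equations. Its derivative is entire and $O(|y|^\alpha)$, and therefore it
vanishes. We conclude that the tangential part of $DY_x(y)$ and the difference
$d_y\rho(x)$ are $o(|y|^\alpha)$, uniformly in $x$.

The normal component of $Y_x$ has the gradient
$J^{-1}D\xi(x+y)^T[\nabla f(\xi(x+y))-\nabla f(\xi(x))]$. Let $B=D\xi(x)$, so that
$\xi(x+y)=\xi(x)+By+O(|y|^{1+\alpha})$. Up to $o(|y|^\alpha)$, this is the
gradient of $(\tau\eta/J)\Psi(By)$, where $\eta$ and $J$ are frozen at
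$\xi=\xi(x)$ and
\[
\Psi(\zeta)=\sum_{a=1,2}[\phi(\xi_a+\zeta_a)-\phi'(\xi_a)\zeta_a].
\]
Further, $B^TGB=\rho$, so that $|\det B|=\rho/J$ and $|By|_G=\sqrt\rho\,|y|$. Since
$\partial_a\Psi$ depends only on $\zeta_a$, only the mixed term in $[\Psi,\psi]$
survives. Eq.~(\ref{gauss}) becomes, uniformly on the graph,
\begin{equation}\label{U}
\mu^{2\alpha}\kappa_\mu=\frac{\tau^2\eta^2}{J^3}\,U_\mu(\xi,G(\xi))+o(1),\qquad
U_\mu(\xi,G)=\mu^{2\alpha}\!\int d_{\zeta_1}\phi'(\xi_1)\,d_{\zeta_2}\phi'(\xi_2)\,
\partial_1\partial_2e^{-\mu|\zeta|_G}\,d\zeta .
\end{equation}
The function $U_\mu$ is bounded and is Lipschitz in $G$, uniformly in $\mu$. On
the rest of the surface $\kappa_\mu=O(\mu^{-2})$. The ambiguity $o(1/\mu)$ of
$\kappa_\mu$ is harmless because $\alpha\le1/2$.

For a fixed matrix $G$, the Fourier coefficients of $U_\mu$ in $\xi$ vanish unless
$|n_1|,|n_2|\ge n_0$, and then they are equal to
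\[
\mu^{2\alpha-2}\,r_{|n_1|}r_{|n_2|}\,|n_1n_2|^{1/2-\alpha}\,\Gamma_G(n/\mu),
\qquad
\Gamma_G(q)=\frac{2\pi}{\sqrt{\det G}}\,(1+q\cdot G^{-1}q)^{-3/2}.
\]
The Fourier coefficient of $U_\mu^2$ with index $d\in\mathbb Z^2$ is therefore a
Riemann sum, of mesh $1/\mu$, for the integral
\[
I_\alpha(G)=\int|q_1q_2|^{1-2\alpha}\,\Gamma_G(q)^2\,dq ,
\]
weighted with the signs $r_{|n_1|}r_{|n_1-d_1|}r_{|n_2|}r_{|n_2-d_2|}$. The
summands converge locally uniformly and are dominated by $C(1+|q|)^{-4}$. For $d=0$
the signs are all positive. For $d\ne0$ their averages over rectangles of size
$\propto\mu$ tend to zero, by the second property of $r_n$. Thus $U_\mu^2$
converges weakly to the constant $I_\alpha(G)$. Freezing the continuous matrix
$G(\xi)$ on small cells, we find
\[
\mu^{4\alpha}\int\kappa_\mu^2\,dA\ \longrightarrow\
\tau^4\int\eta^4J^{-5}I_\alpha(G)\,d\xi .
\]

We substitute this in Eqs.~(\ref{Q}) and (\ref{main}). Since
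$\Omega=O(z^{1-2\alpha})$ and $\alpha\le1/2$, we get for real $z\to\infty$
\begin{equation}\label{c}
z^{2\alpha-1}E(z)\to c_\alpha=\frac{\tau^4}{4\pi^3}
\int_0^1[v(1-v)]^{2\alpha}dv\int\eta^4J^{-5}I_\alpha(G)\,d\xi .
\end{equation}
The left side is holomorphic and bounded for $|z|>1$, $|\arg z|<2\pi/3$. By
Vitali's theorem, applied to its dilations, it has the same limit along the
imaginary axis. For $\alpha<1/2$ and $\tau>0$ this gives
\[
s^{1+2\alpha}R(s)\to-\frac{c_\alpha\sin\pi\alpha}{\pi^2\beta}<0 .
\]
For $\alpha=1/2$ we have $I_{1/2}=2\pi^3/J$, and we arrive at
\begin{equation}\label{shift}
\lim_{s\to\infty}\chi_{\rm eff}(s)=\chi+\frac{\tau^4}2\int\frac{\eta^4}{J^6}\,d\xi .
\end{equation}
Given $\chi_*\ge\chi$, fix $\tau_0>0$ with $\tau_0^4\int\eta^4\ge16(\chi_*-\chi)$.
Take $n_0$ so large that $\|f\|_{C^1}$ is as small as desired for all
$\tau\le\tau_0$, and in particular $J^2\le2$. The right side of Eq.~(\ref{shift})
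is continuous in $\tau$. It equals $\chi$ at $\tau=0$ and is at least $\chi_*$ at
$\tau=\tau_0$, so it takes the value $\chi_*$. This proves (C).

In conclusion, we have determined when the tail of the diffusive two-level
correlation function, Eq.~(\ref{AS}), is topological on a closed surface with a
continuous conformal factor. This happens exactly when the Dirichlet energy per
octave, Eq.~(\ref{b}), tends to zero. For surfaces in $\mathbb R^3$ the critical
H\"older exponent of the normal is $1/2$. At this exponent the limiting values of
the apparent Euler characteristic fill the half-line $[\chi,\infty)$, so that
wrinkles can hide handles but cannot imitate them. Below it they can produce a
slower tail, and at $\alpha=1/4$ a closed surface can show the power $s^{-3/2}$
which Ref.~\cite{KY} obtained from a boundary. All these statements concern
Eq.~(\ref{AS}), which we have not derived from a microscopic model. In a real film
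they can apply only while the diffusion length exceeds the mean free path and the
smallest wrinkle, and while the weak-localization corrections \cite{KL} are
negligible.

\end{document}
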